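\documentclass[11pt, draftclsnofoot, onecolumn]{IEEEtran}
\usepackage{amsfonts,amssymb,amsmath}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}
\newcommand{\bx}{\boldsymbol{x}}
\newcommand{\by}{\boldsymbol{y}}
\newcommand{\eps}{\varepsilon}

\begin{document}
\title{A Short Proof of the Regret Bound in a Contract Selection Problem}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In online contract selection a seller shows $m$ contracts to each of a sequence of buyers, and learns the distribution of their types from the choices they make. Tekin and Liu bounded the regret of an algorithm for this problem when the buyers have {\em ordered preferences}. In this paper we prove their bound using only summation by parts and the variance of a binomial random variable. The proof needs no concentration inequality, no union bound and no classification of the bundles. It also removes the factor $m$ from the leading term, and it carries over to their algorithm with a fixed number of offers.
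\end{abstract}

\section{Introduction}\label{sec:intro}

In online contract selection a seller meets one buyer at each of $T$ time steps and shows it a bundle of contracts. The buyer takes at most one of them, according to a private {\em type} drawn from an unknown distribution. The seller sees only the choice, and wants to earn nearly as much as the best fixed bundle of $m$ contracts would.

This problem was introduced by Tekin and Liu \cite{tekin}. Their algorithm explores by offering a whole grid of contracts, and exploits by offering the bundle with the highest estimated payoff. Their main theorem bounds its regret by a discretization term, an exploration term and an exponential term. Our goal is a simpler proof of this theorem, for the same algorithm and for every choice of its parameters.

Two observations make the proof short. (i) After summation by parts, the payoff of a bundle is a combination of tail probabilities of the type, with nonnegative weights of total at most one. This controls the rounding error and the estimation error for all bundles at once, whatever $m$ is. (ii) The exponential term exceeds the largest possible loss until the number of samples is large, and from then on a variance bound suffices. So no tail bound on the estimates is ever required.

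The tools themselves are classical. The formula in (i) is the {\em demand profile} form of revenue in nonlinear pricing \cite{wilson}. Discretized online pricing is analyzed in \cite{kleinberg}. Revenue guarantees are derived from uniform estimates of a distribution function in \cite{roughgarden} for auctions and in \cite{goncalves} for menus, in both cases from observed types. Bounding the expected $\ell_1$ error of an empirical distribution through variances is folklore; see \cite{berend,canonne}. Our contribution is to show that these tools yield the theorem of \cite{tekin} directly. No result from these works is assumed.

Section \ref{sec:prob} sets up the model and Section \ref{sec:alg1} recalls the algorithm. The proof is in Section \ref{sec:analysis}. Section \ref{sec:alg2} treats a fixed number of offers. Section \ref{sec:discuss} compares the argument with earlier work and examines a boundary convention of the model.

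\section{Problem Formulation and Preliminaries}\label{sec:prob}

We use the model of \cite{tekin}. A bundle is an element of
\[
{\cal X}_m:=\{\bx=(x_1,\ldots,x_m): 0<x_1\le\cdots\le x_m\le 1\},
\]
and $x_0:=0$. Listing a contract twice is the same as listing it once. A buyer pays $x_i$ if it accepts $x_i$, and nothing if it rejects the bundle. Types are independent, with a common density on $[0,1]$ bounded by $f_{\max}$. We write $Q(s):=P(\theta>s)$ for the tail of the type $\theta$.

\begin{assumption}\label{ass}\textbf{Ordered Preferences.}
There is a function $g:\{(x,y):0\le x\le y\le1\}\to[0,1]$ with the following properties.
\begin{itemize}
\item[(a)] From distinct contracts $x_1<\cdots<x_m$, for any $m$, a buyer of type $\theta$ accepts $x_i$ exactly when $s_i<\theta\le s_{i+1}$. Here $s_i:=g(x_{i-1},x_i)$ for $i\le m$, and $s_{m+1}:=1$.
\item[(b)] $g(x,y)<g(y,z)$ whenever $x<y<z$.
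\item[(c)] $|g(v)-g(w)|\le L\|v-w\|_2^{\alpha}$ for all $v,w$, where $L,\alpha>0$.
\item[(d)] $g(1,1)=1$.
\end{itemize}
\end{assumption}

\begin{remark}
Parts (a)--(c) are Assumption 1 of \cite{tekin}. Part (d) is the case $x_m=1$ of the convention $g(x_m,1)=1$ adopted there. We list it because the theorem is false without it; see Section \ref{sec:discuss}.
\end{remark}

\begin{example}{\bf Data Plan and Spectrum Contracts.}
In both of these applications in \cite{tekin}, $g(x,y)=\lambda x+(1-\lambda)y$ with $0<\lambda<1$. Thus (b)--(d) hold with $L=\alpha=1$.
\end{example}

By continuity, $g(x,y)\le g(y,z)$ whenever $x\le y\le z$. In particular $g(0,0)\le g(0,x)\le g(x,y)$, so $g(0,0)$ is the smallest value of $g$.

The seller's expected payoff from a bundle is
\begin{align}
U(\bx)=\sum_{i=1}^m x_i\big(Q(s_i)-Q(s_{i+1})\big)\in[0,1].\label{eq:U}
\end{align}
Let $\bx^*$ maximize $U$ on ${\cal X}_m$. Offering $k$ contracts costs $c(k)$, where $c$ is increasing. An algorithm that offers a bundle $\bx(t)$ of $m(t)$ contracts at time $t$ has regret
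\[
R(T):=\sum_{t=1}^T E\big[U(\bx^*)-U(\bx(t))+c(m(t))-c(m)\big].
\]

\section{The Learning Algorithm with Variable Number of Offers}\label{sec:alg1}

In this section we recall {\em type learning with variable number of offers} (TLVO) from \cite{tekin}. Its parameters are an integer $n=n_T\ge2$ and a control function $z(t)$. Let ${\cal K}:=\{1/n,\ldots,(n-1)/n\}$, and let ${\cal L}$ be the set of bundles in ${\cal X}_m$ with entries in ${\cal K}$. Step $t$ explores if fewer than $z(t)$ explorations have taken place, and exploits otherwise. The number $N(t)$ of explorations up to time $t$ is therefore deterministic.

An exploration step offers all of ${\cal K}$. Put
\[
b_0:=g(0,0),\qquad b_k:=g\Big(\frac{k-1}{n},\frac kn\Big)\ \ (1\le k<n),\qquad b_n:=1,
\]
so that $b_0\le b_1<\cdots<b_n$. Contract $k/n$ is accepted with probability $p_k:=Q(b_k)-Q(b_{k+1})$. Let $\mu_k$ be the fraction of the explorations so far in which it was accepted.

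An exploitation step estimates $P(l<\theta\le u)$ by the sum of $\mu_k$ over $j_-(l)\le k\le j_+(u)$, where
\[
j_-(l):=\min\{k\ge1:b_k\ge l\},\qquad j_+(u):=\min\{k\ge1:b_{k+1}\ge u\}.
\]
Putting these estimates in (\ref{eq:U}) gives an estimated payoff $\hat U$, and TLVO offers any maximizer of $\hat U$ on ${\cal L}$. If $N(t)=0$, it may offer any bundle in ${\cal L}$.

The estimate has a more convenient form. For distinct contracts from ${\cal K}$, every right endpoint $u=s_{i+1}$ exceeds $b_1$, by (b). So the sum runs over the $k$ with $l\le b_k<u$, and hence\footnote{Repeats are deleted before $\hat U$ is evaluated, as in \cite[Remark 1]{tekin}. If they are kept, $u=b_1$ is possible, and $\mu_1$ is then counted again for each repeat of $1/n$. This raises $\hat U$ by at most $(m-1)\mu_1/n$. In the notation of Section \ref{sec:analysis} it adds at most $(m-1)p_1/n\le(m-1)\eps$ to $\Delta_t$, so the bound of \cite{tekin} follows under this reading too.}
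\begin{align}
\hat U(\bx)=\sum_{i=1}^m x_i\big(\hat Q(s_i)-\hat Q(s_{i+1})\big),\qquad \hat Q(s):=\sum_{k=j_-(s)}^{n-1}\mu_k.\label{eq:Uhat}
\end{align}

\section{Analysis of the Regret of TLVO}\label{sec:analysis}

In this section we prove the regret bound. Let
\[
\eps:=f_{\max}L2^{\alpha/2}n^{-\alpha}.
\]
By (c), moving each argument of $g$ by at most $1/n$ changes $Q\circ g$ by at most $\eps$. Making $j$ such moves along a segment gives
\begin{align}
|Q(g(v))-Q(g(w))|\le j\eps\quad\text{if }\|v-w\|_\infty\le j/n.\label{eq:move}
\end{align}

\begin{theorem}\label{thm:1}
For every $T$, $m$, $n\ge2$ and $z$, the regret of TLVO satisfies
\[
R(T)\le 5\eps\,(T-N(T))+N(T)\big(U(\bx^*)+c(n)-c(m)\big)+2n\sum_{t=1}^T e^{-\eps^2N(t)/n^2}.
\]
\end{theorem}

\begin{remark}
Since $\eps^2/n^2=f_{\max}^2L^22^\alpha/n^{2+2\alpha}$, this is Theorem 1 of \cite{tekin} with its coefficient $5m$ lowered to $5$.
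\end{remark}

\begin{IEEEproof}
As $Q(1)=\hat Q(1)=0$, summation by parts turns (\ref{eq:U}) and (\ref{eq:Uhat}) into
\begin{align}
U(\bx)=\sum_{i=1}^m(x_i-x_{i-1})\,Q(s_i),\qquad \hat U(\bx)=\sum_{i=1}^m(x_i-x_{i-1})\,\hat Q(s_i).\label{eq:parts}
\end{align}
The weights $x_i-x_{i-1}$ are nonnegative and sum to at most one. A repeated contract has weight zero, so these formulas also hold for bundles with repeats.

First we round the optimal bundle. Move each entry of $\bx^*$ to the nearest point of ${\cal K}$, breaking ties downwards. This gives $\by\in{\cal L}$ with $|y_i-x_i^*|\le1/n$. Let $q_1\ge\cdots\ge q_{m+1}=0$ be the values $Q(s_i)$ for $\bx^*$. Taking $w=(1,1)$ in (\ref{eq:move}) shows that $q_1\le n\eps$. By (\ref{eq:parts}) and (\ref{eq:move}),
\begin{align}
U(\by)+\eps\ \ge\ \sum_{i=1}^m(y_i-y_{i-1})q_i\ =\ \sum_{i=1}^m y_i(q_i-q_{i+1})\ \ge\ U(\bx^*)-\frac{q_1}{n}\ \ge\ U(\bx^*)-\eps.\label{eq:round}
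\end{align}

Next, fix an exploitation step $t$ with $N(t)\ge1$, and let $\xi:=\sum_{k=1}^{n-1}|\mu_k-p_k|$. Any value $s$ of $g$ lies in $[b_{k-1},b_k]$ for $k=j_-(s)$. Then $\hat Q(s)$ is within $\xi$ of $p_k+\cdots+p_{n-1}=Q(b_k)$. Also $0\le Q(s)-Q(b_k)\le Q(b_{k-1})-Q(b_k)\le2\eps$, by (\ref{eq:move}) and $b_n=g(1,1)$. So (\ref{eq:parts}) gives
\[
U-2\eps-\xi\ \le\ \hat U\ \le\ U+\xi\qquad\text{on }{\cal L}.
\]
Since $\bx(t)$ maximizes $\hat U$, this and (\ref{eq:round}) yield
\[
U(\bx(t))\ \ge\ \hat U(\bx(t))-\xi\ \ge\ \hat U(\by)-\xi\ \ge\ U(\bx^*)-4\eps-2\xi.
\]
Each $\mu_k$ has mean $p_k$ and variance at most $p_k/N(t)$. By Cauchy--Schwarz, $E\xi\le\sum_k\sqrt{p_k/N(t)}\le\sqrt{(n-1)/N(t)}$. The regret of step $t$ is therefore
\begin{align}
\Delta_t:=U(\bx^*)-E\,U(\bx(t))\ \le\ 4\eps+2\sqrt{\frac{n-1}{N(t)}}\ \le\ 4\eps+\frac{n}{\sqrt{N(t)}}.\label{eq:step}
\end{align}

If $N(t)\ge n^2/\eps^2$, this gives $\Delta_t\le5\eps$. If $0\le N(t)<n^2/\eps^2$, then
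\begin{align}
\Delta_t\le1<2n/e<2n\,e^{-\eps^2N(t)/n^2}.\label{eq:trivial}
\end{align}
Each of the $N(T)$ exploration steps has regret at most $U(\bx^*)+c(n)-c(m)$. Summing over $t$ proves the theorem.
\end{IEEEproof}

The estimate (\ref{eq:step}) also leads directly to a rate.

\begin{corollary}\label{cor:1}
Let $T\ge2$, and suppose that $0\le c(k)\le k^\gamma$ for all $k$, where $\gamma>0$. With $n=\lceil T^{1/(1+3\alpha+\gamma)}\rceil$ and $z(t)\equiv\lceil n^{1+2\alpha}\rceil$, TLVO has
\[
R(T)=O\big(T^{(1+2\alpha+\gamma)/(1+3\alpha+\gamma)}\big),
\]
where the constant does not depend on $m$.
\end{corollary}

\begin{IEEEproof}
Every exploitation step has $N(t)\ge n^{1+2\alpha}$, so $\Delta_t\le4\eps+2n^{-\alpha}$ by (\ref{eq:step}). Hence $R(T)\le(4\eps+2n^{-\alpha})T+\lceil n^{1+2\alpha}\rceil(1+n^\gamma)$, and both terms have the stated order.
\end{IEEEproof}

This rate is sublinear for every $\gamma$, while the tuning in \cite{tekin} needs $\gamma<2$. For $\alpha=\gamma=1$ the exponent is $4/5$ in place of $5/6$.

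\section{The Learning Algorithm with Fixed Number of Offers}\label{sec:alg2}

The second algorithm of \cite{tekin}, {\em type learning with fixed number of offers} (TLFO), offers $m$ contracts at every step, where $3\le m<n$. It replaces each exploration step by a phase of $\ell:=\lceil(n-1)/(m-2)\rceil$ steps, which offer overlapping windows of $m$ consecutive points of ${\cal K}$. Acceptances of $k/n$ are counted in exactly one step of the phase, in which its neighbors in ${\cal K}$ are also offered.\footnote{With the indexing in \cite{tekin}, for some $n$ one window runs past ${\cal K}$ to the contract $1$. This lowers $E\mu_{n-1}$ by $Q(g(1-1/n,1))\le\eps$. For that version $5\eps$ below becomes $7\eps$, which is still less than the $5m\eps$ of \cite{tekin}.} Now $N(t)$ is the number of completed phases, and $\mu_k$ is the count for $k/n$ divided by $N(t)$. The next result implies Theorem 2 of \cite{tekin}.

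\begin{theorem}\label{thm:2}
The regret of TLFO satisfies
\[
R(T)\le5\eps\,(T-N(T))+N(T)\,\ell\,U(\bx^*)+2n\sum_{t=1}^Te^{-\eps^2N(t)/n^2}.
\]
\end{theorem}

\begin{IEEEproof}
By (a), each $N(t)\mu_k$ is again binomial with parameters $N(t)$ and $p_k$. We used nothing else about exploration, so (\ref{eq:step}) and (\ref{eq:trivial}) apply to the exploitation steps. There are at most $T-\ell N(T)$ of these, and each completed phase has regret at most $\ell U(\bx^*)$.

An unfinished last phase has at most $\ell-1$ steps, each with regret at most one. If $N(T)<n^2/\eps^2$, they are covered by (\ref{eq:trivial}). Otherwise $\eps N(T)\ge\eps\sqrt{N(T)}\ge n$, and they are covered by the unused part $5\eps(\ell-1)N(T)$ of the first term.
\end{IEEEproof}

\begin{corollary}
With the parameters of Corollary \ref{cor:1} for $\gamma=1$, and $T$ large enough that $n>m$, TLFO has $R(T)=O(T^{(2+2\alpha)/(2+3\alpha)})$ for every cost function $c$.
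\end{corollary}

\begin{IEEEproof}
A phase has regret at most $\ell\le n$, so the proof of Corollary \ref{cor:1} applies with $\gamma=1$.
\end{IEEEproof}

\section{Discussion}\label{sec:discuss}

The only earlier proof of the theorem that we know is that of \cite{tekin}. It divides ${\cal L}$ into near-optimal and suboptimal bundles, and splits each of the $m$ acceptance regions into grid cells and two boundary errors. It then defines an event on which every $\mu_k$ is accurate, shows that this event excludes suboptimal offers, and bounds its complement by a union bound and the Chernoff--Hoeffding inequality. We keep its idea of controlling all bundles through the $n-1$ numbers $\mu_k$, and the usual comparison of $\bx(t)$ with a good grid bundle. The rest is replaced by (\ref{eq:parts}) and a variance. The existence of a good grid bundle is asserted in \cite{tekin} without an argument, and (\ref{eq:round}) supplies one.

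That step is where the boundary convention matters, since rounding changes the payments as well as the acceptance regions. Suppose that $g(x_m,1)=1$ is read only as notation for $s_{m+1}=1$, so that (d) is dropped. Take uniform types and the buyer payoff $-|x/10-\theta|$. Then $g(x,y)=(x+y)/20$ satisfies (a)--(c) with $L=1/10$ and $\alpha=1$. Let $m=1$, $n=2$ and $z(t)=\sqrt t$. The contract $1$ earns $0.95$, while TLVO always offers $1/2$, so $R(T)\ge0.45\,T$. The bound of \cite{tekin} would be $(\sqrt2/4)T+o(T)$, which is smaller for large $T$.

Such a failure requires a small $L$. Even without (d), $g(x,y)\le b_{n-1}$ for all $x<y$ in ${\cal K}\cup\{0\}$. For $y<1-1/n$ this follows from (b). For $y=1-1/n$ it holds because the buyers of \cite{tekin} maximize a payoff, so one who prefers $y$ to the rest of ${\cal K}\cup\{0\}$ prefers it to $x$. The cell $(b_{n-1},1]$ then contains no threshold of positive weight, and the error $2\eps$ in the comparison of $\hat U$ with $U$ becomes $\eps$. Using $q_1\le1$ in (\ref{eq:round}), we obtain (\ref{eq:step}) with $2\eps+1/n$ in place of $4\eps$. So Theorem \ref{thm:1} holds without (d) whenever $2n\eps\ge1$. This includes every $L\ge1/2$, because $f_{\max}\ge1$ and a nonconstant $g$ forces $\alpha\le1$.

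Online learning of menus has since been studied in other models. Menus of lotteries and two-part tariffs are considered in \cite{balcan}. In \cite{dai}, menus are used to ask whether a buyer's value lies in an interval, and regret $\tilde O(\sqrt T)$ is obtained against the best posted price. That analysis, like ours, uses the fact that the variance of such an observation is at most the probability of the interval. These works concern different algorithms and payoffs that are linear in money, and they do not bound the regret of TLVO. We do not claim that the rates in our corollaries are optimal.

\end{document}
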